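# Symmetry Presolving with Row Aggregation: Simulating Branch-and-Cut and Orbital Branching without a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jäger and Pfetsch asked whether symmetry presolving can compete with methods that handle symmetry dynamically in the branch-and-bound tree. We show that it can, measured by the size of optimality proofs for binary programs, if symmetries may complement variables and rows may be aggregated or dropped between rounds. Aggregation never tightens the LP relaxation. The only tightening step fixes one variable that is symmetric to its complement.

With two additional variables, every variable-branching tree that uses split cuts, orbital branching, orbital fixing and isomorphism pruning can be translated in polynomial time into a sequence of such rounds ending in an infeasible LP. This holds for every branching order, and no branching or cutting remains. The translation also covers branch-and-cut with general split disjunctions and dual reductions certified by variable substitutions, even if the instance has no symmetry. For stable set instances, and for set cover instances with enough disjoint short rows, trees can be translated without any additional variable. In general this is impossible: we give an equation that is refuted by one split but needs size $2^{\Omega(n)}$ without additional variables.

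**Keywords:** symmetry handling, Schreier-Sims table, presolving, orbital branching, branch-and-cut, proof complexity

## 1 Introduction

Symmetries of a binary program can be handled before the search or during it. Inequalities from Schreier-Sims tables (SST-cuts) [17, 21] are of the first kind. Isomorphism pruning [18] and orbital branching [19] are of the second. Jäger and Pfetsch [14], building on [13], turn SST-cuts into a presolving routine that is applied repeatedly. Anders, Codel and Heule [1] alternate a similar routine with simplification for SAT.

The main question raised in [14] is how such presolving compares with methods that adapt to the branching decisions. It is shown there that presolving does not lead to larger trees than orbital branching if the variable order is fixed and compatible with the SST-cuts, and no other techniques are used. This leaves out the free choice of branching variables and orbital fixing, which are the two explanations offered in [14] for the success of orbital branching on stable set instances.

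We answer the question for presolving that may reformulate the problem between rounds. A round replaces the rows by nonnegative combinations of rows and bounds, possibly dropping rows and earlier fixings. It then fixes one variable that is symmetric to its complement in the new formulation. The first step can only enlarge the LP relaxation. The second is the deletion operation of [14] for a single SST-pair (Section 2).

One might expect these rounds to be a weak form of symmetry handling. It turns out that they can replace the entire search. In Section 3 we describe *reduction proofs*, which comprise branch-and-cut, the three dynamic methods named in the abstract, and dual reductions. In Sections 4 and 5 we translate every reduction proof in polynomial time into a sequence of rounds that uses two additional variables (Theorem 5.2). Conversely, every sequence of rounds is a reduction proof. This determines the power of the method up to two variables. In Section 6 we show that the additional variables can be avoided for the stable set problem (Corollary 6.2), but not in general (Theorem 6.3).

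The difficulty is that a search keeps many subproblems, while presolving keeps one polytope, and two variables are too few to name the subproblems. We therefore borrow logarithmically many original variables and treat their assignments one at a time. While one assignment is treated, these variables are free to store the name of a search node. Symmetry fixings act on the names as logical gates.

Earlier work goes mostly in the opposite direction and derives symmetry handling inside a stronger proof system [5, 9]. For clauses, Heule and Biere [11], Buss and Thapen [7] and the recent preprint [20] reduce strong redundancy rules to simpler ones with one or no new variable. These are the closest results to ours. Their target systems still contain resolution and a redundancy rule, whereas ours contains only LP reasoning and symmetries of the whole formulation. Walsh [25] gave instances on which static symmetry breaking is exponentially better than a dynamic method. Fleming et al. [10] replace branching by cutting planes, at quasi-polynomial cost and for small coefficients.

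We use several known ideas: lift-and-project [2], logarithmic encodings of disjunctions [24], and reversible circuits [23]. Computing with very little free memory is in the spirit of [3, 6]. The lower bound adapts the hiding sets of Kaibel and Weltge [15].

Our results concern the size of proofs. The aggregations are computed from a given proof, so we do not obtain a faster solver. The intermediate problems are packing integer programs, in general with large coefficients, even if the input is a graph.

## 2 Preliminaries

We consider binary problems with integer data,

$$\max\{c^\top x : Ax\le b,\ x\in\{0,1\}^n\}. \tag{BP}$$

To prove that the optimal value is less than $k$, one adds the *cutoff row* $c^\top x\ge k$ and shows that no 0/1 point remains. We therefore study proofs of integer infeasibility.

A *system* $P$ in $N$ variables is a finite list of linear inequalities with integer coefficients. The same letter denotes the polytope that they define in $[0,1]^N$. Inclusions and emptiness always refer to these polytopes. By Farkas' lemma, $P\subseteq Q$ holds if and only if every row of $Q$ is dominated by a nonnegative combination of rows of $P$ and bounds. We then call $Q$ an *aggregation* of $P$.

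For $K\subseteq[N]$ and a *pattern* $p\in\{0,1\}^K$, let $P|_p$ be the system in the other variables obtained by setting $x_K=p$. Define the affine function

$$d_p(x):=\sum_{i\in K:\,p_i=0}x_i+\sum_{i\in K:\,p_i=1}(1-x_i).$$

A *substitution* is a map of the cube to itself in which every output coordinate has the form $0$, $1$, $x_i$ or $1-x_i$. A bijective substitution is a *signed permutation*. It is a *symmetry* of a system if substituting it permutes the rows, where a row $a^\top x\le\beta$ is identified with the affine function $a^\top x-\beta$.

### 2.1 SST-Presolving and Complemented Variables

SST-presolving chooses a leader $\ell$ and uses the SST-cuts $x_\ell\ge x_f$ for the followers $f$ in its orbit. If $x_\ell+x_f\le1$ is a row, the deletion operation fixes $x_f=0$ [14, Definition 3.11].

Signed permutations fit into this setting as follows. Given a system $Q$, introduce a variable $\bar x_i$ for each $1-x_i$ and write every row with nonnegative coefficients, using at most one of $x_i,\bar x_i$. Add the rows $x_i+\bar x_i\le1$ and maximize the sum of all variables. If $Q\neq\emptyset$, this is a packing integer program whose solutions of value $N$ are the 0/1 points of $Q$. Every symmetry of $Q$ becomes a formulation symmetry in the sense of [14].

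Suppose that a symmetry $\sigma$ satisfies $\sigma(x)_j=1-x_j$. Then either of $x_j,\bar x_j$ can be the first leader, and the other one is deleted. We use only this step. All further steps of SST-presolving add rows, fix variables or identify variables, so carrying them out would not invalidate any inclusion below.

### 2.2 Presolving Proofs

**Definition 2.1.** A *round* consists of a system $Q$, a symmetry $\sigma$ of $Q$, an index $j$ with $\sigma(x)_j=1-x_j$, and a value $\alpha\in\{0,1\}$. Its *output* is $Q\cap\{x_j=\alpha\}$.

A *derivation* from $P$ to $R$ is a sequence of rounds with systems $Q_1,\dots,Q_m$ and outputs $Q_1',\dots,Q_m'$ such that

$$P\subseteq Q_1,\qquad Q_t'\subseteq Q_{t+1}\ \ (t<m),\qquad Q_m'\subseteq R.$$

For $m=0$ we require $P\subseteq R$. A *presolving proof for $P$ with $d$ idle variables* is a derivation from $P\times\{0\}^d$ to the empty polytope.

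The *size* of a proof is its encoding length. Presolving proofs can be checked by linear programming. They are sound: if $x$ is a 0/1 point of $Q$, then $x$ or $\sigma(x)$ lies in the output.

**Remark 2.2.** The SST-cut itself only says that $x_j$ is at least as close to $\alpha$ as to $1-\alpha$. For every fractional $x\in Q$, one of $x$ and $\sigma(x)$ satisfies it. With this cut in place of the fixing, a nonempty polytope would never become empty. Thus the deletion operation is essential.

## 3 Branch-and-Cut with Dynamic Symmetry Handling

We now define the methods to be simulated.

### 3.1 Certified Reductions

**Definition 3.1.** A *search graph* for $P$ is a directed acyclic graph with a system $P_u$ at every node $u$ and a root labeled $P$. Every node $u$ that is not a sink has a *split* $(a,a_0)\in\mathbb Z^n\times\mathbb Z$ and successors $v,w$, possibly equal, such that

$$P_u\cap\{a^\top x\le a_0\}\subseteq P_v,\qquad P_u\cap\{a^\top x\ge a_0+1\}\subseteq P_w.$$

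The case $v\ne w$ is branching. The case $v=w$ adds split cuts, which include Chvátal–Gomory and lift-and-project cuts. A search graph with empty sinks is a branch-and-cut proof in which subproblems may be reused. This is a geometric form of Krajíček's system R(CP) [16], and its tree version is known as stabbing planes [4].

**Definition 3.2.** Let $P'\subseteq P$. A *certified reduction* from $P$ to $P'$ is a search graph for $P$ in which every sink $u$ has a substitution $\tau_u$ with $\tau_u(P_u)\subseteq P'$. A *reduction proof* for $P$ is a sequence of aggregations and certified reductions leading from $P$ to the empty polytope.

A 0/1 point of $P$ follows some path to a sink and is then mapped into $P'$. Hence reduction proofs are sound.

They contain cutting planes with deletion and the redundance rule of [5], without new variables. That rule adds a row $C$ to $P$ if cutting planes derive, from $P$ and the negation of $C$, that $\tau(x)$ satisfies $P$ and $C$. To certify it, split on $C$. One side is a sink with the identity. The other side is a path of cuts ending in a sink with $\tau$.

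**Lemma 3.3.** *The output of a round is obtained from its system $Q$ by a certified reduction with three nodes.*

*Proof.* Branch on $x_j$. Use the identity at the sink with $x_j=\alpha$ and $\sigma$ at the other sink. $\square$

### 3.2 Orbital Branching, Orbital Fixing and Isomorphism Pruning

Consider a tree that branches on variables, with every 1-branch drawn on the left. The branching variable may be chosen freely at every node. Let $F_1,\dots,F_m$ be the faces of the cube belonging to the leaves, from left to right.

**Definition 3.4.** The tree is a *symmetry tree* for $P$ if every leaf $u$ carries one of the following:

(a) a search graph for $P\cap F_u$ with empty sinks;

(b) a signed permutation $\gamma$ such that $\gamma(P\cap F_u)\subseteq P$ and $\gamma(F_u)\cap F_v=\emptyset$ for all $v\ge u$.

Case (a) includes pruning by the LP bound. Split cuts generated at inner nodes can be rederived at each leaf, at quadratic cost. Case (b) covers the following methods. We write $F^1$ and $F^0$ for the indices fixed to 1 and 0 at the current node.

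- *Orbital branching.* Let $O$ be an orbit of the setwise stabilizer of $F^1$ in the formulation group, and let $\ell\in O$. Branch on $x_\ell$. On the 0-side, branch successively on $x_f$ for $f\in O\setminus\{\ell\}$. The child with $x_f=1$ is a leaf, and $\gamma$ is an element of the stabilizer sending $f$ to $\ell$. Every vertex of $\gamma(F_u)$ has ones on $F^1\cup\{\ell\}$. It therefore leaves the path to $u$ through a 1-branch and lies to the left of $u$. The same argument applies if the group is recomputed for the subproblem.
- *Orbital fixing.* This is the same argument with $\ell\in F^0$.
- *Isomorphism pruning.* Here $\gamma$ maps the incidence vector of $F^1$ to a vector that is lexicographically larger in the order in which the variables were fixed. Every vertex of $\gamma(F_u)$ is componentwise at least this vector, so it lies to the left of $u$.

**Lemma 3.5.** *A symmetry tree for $P$ can be transformed in polynomial time into a reduction proof for $P$ that consists of certified reductions only.*

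*Proof.* Let $d_u$ be the function $d_p$ for the pattern $p$ that defines $F_u$. For $0\le u\le m$, let $R_u$ consist of $P$ and the rows $d_v(x)\ge1$ for $v>u$. Then $R_m=P$.

To reduce $R_u$ to $R_{u-1}$, split into $d_u(x)\ge1$ and $d_u(x)\le0$. The first side is a sink with the identity. The second side is contained in $P\cap F_u$. In case (a), attach the given search graph. In case (b), make it a sink with $\gamma$. Indeed, for $v\ge u$ the disjoint faces $\gamma(F_u)$ and $F_v$ fix some coordinate to opposite values, so $d_v\ge1$ on $\gamma(F_u)$.

Finally, the tree itself is a search graph for $R_0$ with empty sinks. $\square$

### 3.3 Removing General Splits

Since nodes may be shared, a split can be evaluated digit by digit. See [12] for related simulations.

**Lemma 3.6.** *A certified reduction can be transformed in polynomial time into one that only branches on variables.*

*Proof.* Consider a node $u$ with split $(a,a_0)$ and successors $v,w$. Let $g(x)=a^\top x-a_0$. Obtain $g_k$ by dividing all $n+1$ coefficients of $g$ by $2^k$ and rounding toward zero. Then $g_0=g$, and $g_B=0$ if $B$ is the largest bit length of a coefficient. On the cube,

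$$|g(x)-2^kg_k(x)|\le(n+1)2^k. \tag{1}$$

All coefficients of $g_{k-1}-2g_k$ lie in $\{0,\pm1\}$. Hence there is a sequence $0=h_0,h_1,\dots,h_q=g$ with $q=O(nB)$ that passes through $g_B,\dots,g_0$, in which each step doubles the function or adds $\pm1$ or some $\pm x_i$.

Replace $u$ by nodes $(t,s)$ with $s\in\mathbb Z$ and labels $P_u\cap\{h_t(x)=s\}$, starting with $(0,0)$. If the next step adds $\pm x_i$, branch on $x_i$ and go to $(t+1,s)$ or $(t+1,s\pm1)$. For the other steps the next label describes the same polytope. In this case we branch on any variable and let both successors coincide.

We stop when $h_t=g_k$ and either $|s|\ge n+2$ or $k=0$. By (1), or directly if $k=0$, the label then implies $g\ge1$ if $s\ge1$, and $g\le0$ if $s\le0$. We let both successors be $w$ or $v$, respectively. Only values $|s|\le3n+3$ occur, so there are $O(n^2B)$ new nodes. $\square$

## 4 Presolving on Tables

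In this section we store many subproblems in one system and use rounds to move them around.

A *table* $T$ on $K\subseteq[N]$ assigns to every $p\in\{0,1\}^K$ a system $T(p)$ in the remaining variables $y$. A *blank* entry consists of the row $0\le-1$. For an integer $M\ge1$, the system $\Phi(T,M)$ has the rows

$$a^\top y\le\beta+M\,d_p(x)\qquad\text{for all } p \text{ and all rows } a^\top y\le\beta \text{ of } T(p).$$

One coordinate $z$ serves as workspace. If $z\notin K$ and no entry involves $x_z$, we write

$$\Phi_0(T,M):=\Phi(T,M)\cap\{x_z=0\}.$$

Fix a bound $L$ on the encoding length of the rows that occur in entries. There is an integer $\Lambda=2^{\mathrm{poly}(N,L)}$ with two properties. First, $\|a\|_1+|\beta|\le\Lambda$ for each such row. Second, if $U\subseteq V$ are systems of such rows, then for each row $a^\top y\le\beta$ of $V$ there are multipliers $\lambda_i\ge0$ for the rows $a_i^\top y\le\beta_i$ of $U$ with

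$$\sum_i\lambda_i\le\Lambda\qquad\text{and}\qquad a^\top y-\beta\le\sum_i\lambda_i(a_i^\top y-\beta_i)\ \text{ on the cube}. \tag{2}$$

This follows from Farkas' lemma and the size bound for basic solutions [22, Chapter 10]. It also holds if $U$ is empty.

For $i\notin K\cup\{z\}$, let $T^i$ be the table on $K\cup\{i\}$ with $T^i(p,\alpha)=T(p)|_{x_i=\alpha}$. We call passing from $T$ to $T^i$ *expanding* $i$, and the reverse step *contracting* $i$.

**Lemma 4.1.**

(i) *If $T(p)\subseteq T'(p)$ for all $p$, then $\Phi(T,M)\subseteq\Phi(T',\Lambda M)$.*

(ii) *$\Phi(T,M)\subseteq\Phi(T^i,\Lambda M)$.*

(iii) *There is a derivation with two rounds from $\Phi_0(T^i,M)$ to $\Phi_0(T,M)$.*

*Proof.* Part (i) follows from (2). For (ii), replacing $x_i$ by $\alpha$ changes the left-hand side of a row by at most $\Lambda|x_i-\alpha|$.

For (iii), write a row of $T(p)$ as $a^\top y+\mu x_i\le\beta$, where $y$ now excludes $x_i$. Put

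$$g(\xi):=a^\top y+\mu\xi-\beta-M\,d_p(x).$$

We are given $x_z=0$, $g(0)\le Mx_i$ and $g(1)\le M(1-x_i)$, and we have to derive $g(x_i)\le0$ and $x_z=0$. Let $\sigma$ complement both $x_i$ and $x_z$.

The first system contains, for every such $g$, the rows

$$g(x_z)\le Mx_i,\qquad g(1-x_z)\le M(1-x_i).$$

They are valid because $x_z=0$, and $\sigma$ exchanges them. Fixing $x_i=0$ yields $g(x_z)\le0$.

The second system contains the rows

$$g(x_i)\le\Lambda x_z,\qquad g(1-x_i)\le\Lambda(1-x_z).$$

They follow from $x_i=0$, $g(x_z)\le0$ and $|\mu|\le\Lambda$. Again $\sigma$ exchanges them. Fixing $x_z=0$ yields $g(x_i)\le0$. $\square$

For $K=\emptyset$, this lemma already generates lift-and-project cuts. The additional power comes from symmetries that act on the patterns.

Let $\sigma$ be a signed permutation of the coordinates in $K$ with $\sigma^2=\mathrm{id}$ and $\sigma(p)_j=1-p_j$. The *fold by $\sigma$ toward $p_j=\alpha$* is the map $\varphi$ with $\varphi(p)=p$ if $p_j=\alpha$, and $\varphi(p)=\sigma(p)$ otherwise.

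**Lemma 4.2.** *If $T(p)\subseteq T'(\varphi(p))$ for all $p$, then one round leads from $\Phi(T,M)$ to $\Phi(T',\Lambda M)\cap\{x_j=\alpha\}$.*

*Proof.* Let $T''(p):=T'(\varphi(p))$ and $Q:=\Phi(T'',\Lambda M)$. By Lemma 4.1(i), $Q$ contains $\Phi(T,M)$. Since $\varphi(\sigma(p))=\varphi(p)$ and $d_{\sigma(p)}(\sigma(x))=d_p(x)$, the map $\sigma$ is a symmetry of $Q$. Fix $x_j=\alpha$.

The rows of $\Phi(T',\Lambda M)$ with $p_j=\alpha$ are rows of $Q$. The others hold because now $d_p(x)\ge1$. $\square$

We use the following result of Shende, Prasad, Markov and Hayes [23]. Every even permutation of $\{0,1\}^k$ is a product of $O(k2^k)$ gates of the forms

$$p_i\leftarrow p_i\oplus1,\qquad p_i\leftarrow p_i\oplus p_j,\qquad p_i\leftarrow p_i\oplus p_jp_l$$

on the same $k$ bits, where $i,j,l$ are distinct. Such a product can be computed in time polynomial in $2^k$.

**Lemma 4.3.** *Let $z\notin K$ and $k=|K|\ge3$. Let $\Omega\subseteq\{0,1\}^K$ with $|\Omega|\le\frac34 2^k$, and let $\psi:\Omega\to\{0,1\}^K$ be any map. There is a sequence of $O(k4^k)$ folds on $K\cup\{z\}$, the last one toward $p_z=0$, that maps $(p,0)$ to $(\psi(p),0)$ for all $p\in\Omega$.*

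*Proof.* We first realize three operations by two folds each. Each starts and ends with $p_z=0$.

1. *Complement $p_i$.* Fold toward $p_z=1$ by complementing $i$ and $z$. Then fold toward $p_z=0$ by complementing $z$.
2. *If $p_j=1$, apply a signed involution $\rho$ of $K\setminus\{j\}$.* Fold toward $p_j=0$ by applying $\rho$ and complementing $j$ and $z$. Then fold toward $p_z=0$ by complementing $j$ and $z$.
3. *Replace $(p_i,p_j)=(1,1)$ by $(1,0)$ and keep the other three values.* Fold toward $p_j=0$ by $(p_i,p_j,p_z)\mapsto(1-p_z,1-p_j,1-p_i)$. This keeps $000$ and $100$, sends $110$ to $100$, and sends $010$ to $101$. Then fold toward $p_z=0$ by complementing all three coordinates. This returns $101$ to $010$.

Operation 2 gives $p_i\leftarrow p_i\oplus p_j$, as well as the exchange of $p_i$ and $p_l$ under the condition $p_j=1$. Performing $p_l\leftarrow p_l\oplus p_i$ before and after this exchange gives $p_i\leftarrow p_i\oplus p_jp_l$. Hence every even permutation is realized by $O(k2^k)$ folds. At least two patterns lie outside $\Omega$, so every injective map on $\Omega$ extends to an even permutation.

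Now suppose that $\psi(p)=\psi(p')$ for distinct $p,p'\in\Omega$. Operation 3 fixes $\frac34 2^k$ patterns. Map $\Omega\setminus\{p\}$ injectively into these, such that the image of $p'$ has $(1,0)$ in positions $i,j$. Map $p$ to the same pattern with $(1,1)$ in these positions. Operation 3 then identifies $p$ and $p'$ and nothing else. After fewer than $2^k$ repetitions, the remaining map is injective. $\square$

**Definition 4.4.** Let $T,T'$ be tables on $K$, where $|K|\ge3$ and at most three quarters of the entries of $T$ are nonempty. Let $I$ be disjoint from $K\cup\{z\}$. Then $T'$ arises from $T$ by a *move on $I$* if for every $(p,\alpha)\in\{0,1\}^K\times\{0,1\}^I$ with $T(p)|_\alpha\ne\emptyset$ there is a pair $(p',\alpha')$ with

$$T(p)|_\alpha\subseteq T'(p')|_{\alpha'}.$$

We say that $(p,\alpha)$ is *sent* to $(p',\alpha')$. When describing a move, we omit the pairs that are sent to themselves and the entries that do not change.

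**Proposition 4.5.** *A move yields a derivation from $\Phi_0(T,M)$ to $\Phi_0(T',\Lambda^qM)$ with at most $q$ rounds, where $q=2^{O(|K|+|I|)}$.*

*Proof.* Expand the coordinates in $I$. By Lemma 4.1(i), we may replace every nonempty entry by the entry of its destination and make all other entries blank. Since $x_z=0$, we may add $z$ to the table, with blank entries for $p_z=1$.

Apply Lemma 4.3 to the map $(p,\alpha)\mapsto(p',\alpha')$, and carry out its folds by Lemma 4.2, letting entries travel with their patterns. Two patterns that meet have the same destination and hence the same entry, so the intermediate tables are well defined. The last fold restores $x_z=0$. By Lemma 4.1(i), we can now pass to the expansion of $T'$. Finally, contract the coordinates in $I$. $\square$

Every application of Lemma 4.1 or 4.2 adds at most $\lceil\log_2\Lambda\rceil$ to the bit length of $M$. Consequently, polynomially many moves on tables of polynomial size, with logarithmic $|K|+|I|$, give a derivation that can be written down in polynomial time.

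## 5 Relation between Presolving and Branch-and-Cut

Let $J\subseteq[n]$ be a set of original variables and let $y=x_{[n]\setminus J}$. We use tables on a set $K$ whose entries are systems in $y$. Let $\Pi\subseteq\{0,1\}^J$, and assume that

$$|K|\ge3,\qquad|\Pi|\le2^{|K|-1},\qquad S+1\le2^{|K|-2}. \tag{3}$$

Fix an injection $h:\Pi\to\{0,1\}^K$. A system $P$ is *supported on $\Pi$* if $P|_\pi=\emptyset$ for all $\pi\notin\Pi$. Its table $T_P$ has the entry $P|_\pi$ at $h(\pi)$ and is blank elsewhere.

**Proposition 5.1.** *Assume (3), and let $P$ be supported on $\Pi$. Suppose that a certified reduction from $P$ to $P'$ has at most $S$ nodes and only branches on variables. Then $T_{P'}$ arises from $T_P$ by $O(4^{|J|}Sn)$ moves on sets of size at most $\max\{2,|J|\}$.*

*Proof.* Reserve distinct patterns outside $h(\Pi)$: one pattern $s_u$ for every node $u$, and a spare pattern $s_*$. All other entries outside $h(\Pi)$ stay blank. By (3), at most three quarters of the entries are ever nonempty.

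We have one phase for every $\pi\in\Pi$. Between phases, all reserved entries are blank. The entry at $h(\pi)$ is $P'|_\pi$ if $\pi$ has been treated, and $P|_\pi$ otherwise.

The phase for $\pi$ starts with a move on $\emptyset$ that sends $h(\pi)$ to the pattern of the root. In the new table, every $s_u$ has the entry $P_u|_\pi$, and $h(\pi)$ has the entry $P'|_\pi$. Since $P'\subseteq P$, the following holds throughout the phase:

$$\text{for every }\pi'\in\Pi,\text{ the entry at }h(\pi')\text{ contains }P'|_{\pi'}. \tag{4}$$

We now make the entries at the patterns $s_u$ blank, treating every node before its successors.

*Case 1: $u$ branches on $x_i$.* Let $v_0,v_1$ be its successors. If $i\in J$, send $s_u$ to $s_{v_{\pi_i}}$ by a move on $\emptyset$. Otherwise use a move on $\{i\}$ that sends $(s_u,\alpha)$ to $(s_{v_\alpha},\alpha)$. The required inclusions are those of Definition 3.1, restricted to $x_J=\pi$.

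*Case 2: $u$ is a sink.* Write $\tau_u(\pi,y)=(\kappa(y),\rho(y))$, where $\kappa(y)$ is the part in $J$. Then $\rho$ is a substitution on $y$, and $\kappa$ depends only on a set $I$ of at most $|J|$ coordinates.

We treat the patterns $\alpha\in\{0,1\}^I$ one after another. Let $\pi'$ be the value of $\kappa$ for $y_I=\alpha$. Every $y\in P_u|_\pi$ with $y_I=\alpha$ satisfies $\rho(y)\in P'|_{\pi'}$. Hence a move on $I$ can send $(s_u,\alpha)$ to $(s_*,\alpha)$, give $s_*$ the entry $\rho^{-1}(P'|_{\pi'})$, and add the row $d_\alpha(y)\ge1$ at $s_u$. Here the preimage is the system obtained by substituting $\rho(y)$ into the rows.

The map $\rho$ is a composition of $O(n)$ substitutions that each involve at most two coordinates. To see this, first use exchanges to bring every input coordinate that is needed to one of the output positions that use it. Then copy, complement and set constants.

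If $\omega$ is one of these maps and $V$ is any system, then $\omega^{-1}(V)|_\beta=V|_{\omega(\beta)}$ for every pattern $\beta$ on the coordinates involved. Thus one move changes the entry at $s_*$ from $\omega^{-1}(V)$ to $V$. After $O(n)$ moves, this entry is $P'|_{\pi'}$. If $\pi'\notin\Pi$, it is empty. Otherwise (4) allows us to send $s_*$ to $h(\pi')$. In both cases $s_*$ becomes blank again.

When all $\alpha$ have been treated, every restriction of the entry at $s_u$ to a pattern on $I$ is empty. One more move on $I$ makes it blank.

After the last phase, the table is $T_{P'}$. $\square$

**Theorem 5.2.** *Every reduction proof for $P$ can be transformed in polynomial time into a presolving proof for $P$ with two idle variables. Conversely, every presolving proof for $P$ with $d$ idle variables can be transformed in polynomial time into a reduction proof for $P\times\{0\}^d$.*

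*Proof.* The converse is Lemma 3.3.

For the first statement, Lemma 3.6 allows us to assume that all search graphs branch on variables. Let $S\ge1$ bound their numbers of nodes, and put $r=\lceil\log_2(S+1)\rceil+1$. Call the idle coordinates $z$ and $t$. The initial polytope is $\Phi_0(T,1)$ for the table $T$ on $\emptyset$ whose entry consists of $P$ and $x_t\le0$.

If $n<r$, expand all coordinates except $z$. Since $P$ has no 0/1 point, all entries are empty.

Otherwise let $J=[r]$, $K=J\cup\{t\}$, $\Pi=\{0,1\}^J$ and $h(\pi)=(\pi,0)$. Then (3) holds, and every system is supported on $\Pi$. Expanding $K$ and applying Lemma 4.1(i) gives $T_P$. We follow the reduction proof, using Lemma 4.1(i) for aggregations and Proposition 5.1 for certified reductions. At the end, all entries are empty.

In both cases, make all entries blank and contract all coordinates of the table. This gives the row $0\le-1$.

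All tables have $O(r)=O(\log(S+1))$ coordinates, and there are polynomially many moves. Apart from constant rows, $x_t\le0$ and the rows $d_\alpha\ge1$, every row in an entry arises from a row of the reduction proof by fixing, complementing, renaming or identifying variables. Hence $L$ and the sizes of all entries are polynomial. The time bound follows from the last paragraph of Section 4. $\square$

Together with Lemma 3.5, this gives the comparison with dynamic symmetry handling.

**Corollary 5.3.** *Every symmetry tree can be transformed in polynomial time into a presolving proof with two idle variables. In particular, this holds for variable-branching trees with any branching order that use split cuts, orbital branching, orbital fixing and isomorphism pruning.*

## 6 Presolving without Idle Variables

The proof above needs one coordinate that can be fixed to 0 and a constant fraction of unused patterns. We show that the monotone problems studied in [14] supply both, and that general problems need not.

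### 6.1 Stable Set and Set Cover Problems

Let $E$ be a family of nonempty subsets of $[n]$ and let $c\ge0$. Consider the system

$$\sum_{i\in e}x_i\le|e|-1\quad(e\in E),\qquad c^\top x\ge k. \tag{5}$$

If all sets have size two, this is the weighted stable set problem. Complementing all variables turns a weighted set cover problem into the form (5). Complementation maps presolving proofs to presolving proofs.

**Theorem 6.1.** *Fix $w\ge1$. Let $P$ have the form (5), and suppose that $E$ contains $2^{w+1}$ pairwise disjoint sets of size at most $w$ that all avoid some index $z$. Then every symmetry tree for $P$ can be transformed in polynomial time into a presolving proof without idle variables. The same holds for every reduction proof that consists of certified reductions only.*

*Proof.* By Lemma 3.5, it suffices to prove the second statement. For $e\ni z$ define $g_e(x)=\sum_{i\in e\setminus\{z\}}(1-x_i)$, and let $c'(x)=\sum_{i\ne z}c_ix_i$. Let $P^+$ consist of the rows for the sets $e\not\ni z$ and the rows

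$$c'(x)+c_z\ge k,\qquad c'(x)+c_z\,g_e(x)\ge k\quad(e\ni z).$$

On $P$ we have $x_z\le1$ and $x_z\le g_e(x)$, so $P\subseteq P^+$. The system $P^+$ does not involve $x_z$. Thus complementing $x_z$ is a symmetry, and one round leads to $P^+\cap\{x_z=0\}$.

There is a certified reduction from $P^+$ back to $P$. For each $e\ni z$ in turn, split into $g_e\le0$ and $g_e\ge1$. On the first side $c'(x)\ge k$, so setting $x_z=0$ maps it into $P$. On the second side we continue. At the last node $g_e\ge1$ holds for all $e\ni z$, so setting $x_z=1$ maps it into $P$. Put this reduction in front of the given proof, apply Lemma 3.6, and let $S$ bound the numbers of nodes.

Let $r=\max\{1+w2^{w+1},\ \lceil\log_2(S+1)\rceil+3\}$. If $n<r$, expand all coordinates except $z$ and finish as in Theorem 5.2, using that $P^+$ has no 0/1 point.

Otherwise choose $J$ of size $r$ containing $z$ and the disjoint sets, and let $K=J\setminus\{z\}$. Let $\Pi$ consist of the patterns on $J$ that satisfy the rows of these sets. Then

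$$|\Pi|\le2^r(1-2^{-w})^{2^{w+1}}\le2^r/4=2^{|K|-1},$$

so (3) holds. The system $P^+$ and all systems to which it is reduced are supported on $\Pi$.

Expand $K$ in $P^+\cap\{x_z=0\}$. By the same estimate, at most one quarter of the entries are nonempty. For such a pattern $p$, let $\pi\in\Pi$ be its extension by $\pi_z=0$, and send $p$ to $h(\pi)$. This move produces $T_{P^+}$. The rest of the proof is as for Theorem 5.2. $\square$

**Corollary 6.2.** *For every stable set instance with nonnegative weights, every symmetry tree can be transformed in polynomial time into a presolving proof without idle variables.*

*Proof.* Pick any node. If eight disjoint edges avoid it, apply Theorem 6.1 with $w=2$.

Otherwise the graph has a vertex cover $K$ with $|K|\le15$, and we may assume that some node $z$ lies outside $K$. Derive $P^+\cap\{x_z=0\}$ as above and expand $K$. All neighbors of $z$ lie in $K$. Hence every entry consists of constant rows, upper bounds 0 or 1 on single variables, and lower bounds on a linear function with nonnegative coefficients.

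If such an entry were nonempty, it would contain the 0/1 point given by its upper bounds. Since $P^+$ has no 0/1 point, all entries are empty. Make them blank and contract $K$. $\square$

### 6.2 Lower Bound

For $n$ divisible by 4, let $P_n$ be given by the equation

$$2\sum_{i=1}^n i\,x_i=\frac{n(n+1)}2+1.$$

The polytope is nonempty. The right-hand side is odd, so one split shows that there is no 0/1 point.

**Theorem 6.3.** *Let $Q\supseteq P_n$ be a system in the same $n$ variables that has no 0/1 point and has a symmetry $\sigma\ne\mathrm{id}$. Then $Q$ has $2^{\Omega(n)}$ rows. In particular, every presolving proof for $P_n$ without idle variables has size $2^{\Omega(n)}$.*

*Proof.* The second statement follows by applying the first to the system of the first round, which has no 0/1 point by soundness.

Let $n$ be large, and use the coordinates $u=2x-\mathbf 1\in[-1,1]^n$. Then $\sigma$ is an orthogonal linear map. With $a=(1,\dots,n)^\top$, the equation becomes $g(u):=a^\top u-1=0$.

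Choose $\varepsilon\in\{\pm1\}$ such that $a':=\varepsilon\sigma(a)$ is positive on a set $I$ with $|I|\ge n/2$. Put

$$g'(u):=\varepsilon\, g(\sigma^{-1}(u))=a'^\top u-\varepsilon.$$

The polytope $Q$ contains all points of the cube at which $g$ or $g'$ vanishes. Both functions are odd integers on $\{\pm1\}^n$. From now on, $u$ is a uniformly random vertex.

*Step 1: Central values are not too rare.* Let $m=4\lceil n^{3/4}\rceil$ and $\eta=2^{-m-1}$. Let $D\subseteq[n]$ with $|D|\le2$, and let $s\in\{0,1\}$ have the parity of $\sum_{k\notin D}k$. We claim that

$$\Pr\Big[\sum_{k\notin D}k\,u_k=s\Big]\ge\eta. \tag{6}$$

Choose an interval $R$ of $m$ indices that avoids $D$. The sums of the subsets of $R$ of size $m/2$ form an interval of integers. Hence $\sum_{k\in R}ku_k$ attains every integer of the appropriate parity in $[-m^2/4,m^2/4]$.

The sum over the remaining indices has variance at most $n^3/2$. By Chebyshev's inequality, its absolute value is at most $n^{3/2}$ with probability at least $1/2$. In that case some choice of signs on $R$ gives the total $s$. This proves (6).

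*Step 2: The signs of $g$ and $g'$ differ with probability at least $\eta/2$.* Consider the Chow parameters [8], $\chi:=\mathbb E[u\,\operatorname{sign}g(u)]$. Conditioning on all coordinates except $u_1$, or except $u_i$ and $u_{i+1}$, gives

$$\chi_1=\Pr\Big[\sum_{k\ne1}ku_k=1\Big],\qquad \chi_{i+1}-\chi_i=\Pr\Big[\sum_{k\ne i,i+1}ku_k=1\Big].$$

By (6), the $2n$ numbers $\pm\chi_i$ differ pairwise by at least $\eta$. The corresponding vector for $g'$ is $\varepsilon\sigma(\chi)$.

If $\varepsilon\sigma\ne\mathrm{id}$, the two vectors differ by at least $\eta$ in some coordinate. This difference is at most twice the probability that the signs differ. If $\varepsilon\sigma=\mathrm{id}$, then $\varepsilon=-1$ and $g'(u)=a^\top u+1$. The signs then differ whenever $a^\top u=0$, and (6) applies with $D=\emptyset$.

Fix the more likely of the two opposite sign combinations. Let $X$ be the set of vertices that have this combination and satisfy $|g(u)|,|g'(u)|\le n^2/128$. By Hoeffding's inequality, these bounds fail with probability $2^{-\Omega(n)}$. Thus $\Pr[u\in X]\ge\eta/8$.

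*Step 3: Every row cuts off few points of $X$.* Let $v,v'\in X$, and suppose that the set $D$ of coordinates in $I$ on which they differ has size at least $n/8$. Their midpoint $\bar v$ vanishes on $D$, so $\bar v+\lambda\mathbf 1_D$ lies in the cube for $|\lambda|\le1$.

Along this segment, both $g$ and $g'$ have slope at least $1+\dots+|D|\ge n^2/128$. At $\bar v$ they have opposite signs and absolute values at most $n^2/128$. Hence they vanish at two points of the segment on opposite sides of $\bar v$, and $\bar v\in Q$ by convexity. Therefore no row of $Q$ is violated by both $v$ and $v'$.

It follows that the points of $X$ violating a given row lie, on the coordinates in $I$, in a Hamming ball of radius $n/8\le|I|/4$. By Hoeffding's inequality, they have probability at most $e^{-|I|/8}\le e^{-n/16}$. Every point of $X$ violates some row. Thus $Q$ has at least $\eta e^{n/16}/8=2^{\Omega(n)}$ rows. $\square$

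## 7 Conclusions

If rows may be aggregated between rounds and symmetries may complement variables, a single operation of SST-presolving polynomially simulates branch-and-cut with orbital branching, orbital fixing and isomorphism pruning. Two idle variables always suffice, and the stable set problem needs none. In this setting, adapting symmetry handling to the branching decisions has no superpolynomial advantage in proof size.

Theorems 5.2 and 6.3 leave open whether one idle variable suffices in general. We also do not know whether the simulation is possible with polynomially bounded coefficients, or with stable set instances as intermediate problems. The main practical question is how to find useful symmetric aggregations without knowing a proof in advance.
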